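# Learning Deep Probabilistic Circuits in Time Polynomial in Their Path Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns acyclic Boolean probabilistic circuits of constant fan-in and arbitrary depth from value injection queries. Its running time is polynomial in the size of the circuit and in its *path weight*, a weighted count of the directed paths to the output. The path weight is polynomial for circuits of logarithmic depth, the class learned by Angluin, Aspnes, Chen, Eisenstat and Reyzin (2009a). It is also polynomial for circuits of any depth that have polynomially many paths and logarithmic shortcut width. The transitively reduced case of this result answers a question of those authors. The path weight has a parameter $\theta\in[0,1]$. Our algorithm works for every fixed $\theta<1$, whereas the same guarantee at $\theta=1$ would imply $\mathbf{NP}=\mathbf{RP}$. The algorithm is adaptive, and we show that this is necessary.

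**Keywords:** adaptive learning algorithms, probabilistic circuits, causal Bayesian networks, value injection queries, decision diagrams

## 1. Introduction

Gene regulation and other causal systems are often modeled by networks in which each variable responds randomly to a few others. An experimenter may be able to force many of the variables to chosen values (Pearl, 2000), yet be able to measure only one final outcome. **Value injection queries**, introduced by Angluin, Aspnes, Chen and Wu (2009b), describe this situation. The learner fixes any set of wires in an unknown circuit and sees the output wire. Its task is to predict the outcome of every such experiment.

For deterministic circuits of constant fan-in, Angluin et al. (2009b) show that logarithmic depth permits polynomial time learning, by the Circuit Builder algorithm, and that the problem is **NP**-hard without a depth bound. The Distinguishing Paths algorithm of Angluin, Aspnes, Chen and Reyzin (2008) handles deterministic circuits of any depth. On $n$ Boolean wires with fan-in $k$ and shortcut width $b$, it takes time $n^{O(k+b)}$.

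For probabilistic circuits, the main theorem of Angluin et al. (2009a, Theorem 12) gives a nonadaptive polynomial time algorithm for the Boolean case with constant fan-in and depth $O(\log n)$. To our knowledge, this is still the strongest polynomial time result for general probabilistic gates in this model. The same paper shows that transitively reduced circuits of unbounded depth are hard to learn. It leaves open whether they become learnable when the number of paths is polynomial. Later work on learning from interventions observes variables other than the output (Acharya et al., 2018; Bello and Honorio, 2018), or treats trees under a different form of access (Tadepalli and Russell, 2021).

We replace the depth bound by a bound on
$$Z_\theta(C)=\sum_p 2^{(1-\theta)b(p)}\,\alpha(p)^\theta .$$
The sum ranges over the directed paths to the output. The width $b(p)$ counts the outside wires that feed both an initial part of $p$ and the rest of $p$, and $\alpha(p)\le1$ is the product of the sensitivities of the edges of $p$. For constant fan-in and every fixed $\theta<1$, we learn $C$ in time polynomial in $n$, $1/\varepsilon$, $\log(1/\delta)$ and a given bound on $Z_\theta(C)$. The case $\theta=0$ already covers logarithmic depth, settles the open question, and allows shortcut width $O(\log n)$ in addition. Positive $\theta$ also admits circuits with exponentially many paths.

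The earlier algorithm tries every setting of the wires along and beside a path, which is impossible for long paths. Like Distinguishing Paths, our algorithm instead grows paths backward from the output. This raises two difficulties. First, the known attenuation bound loses a factor of two for each wire on a path that originates a shortcut, so it can be exponential even when there are few paths. We introduce the *margin* of a path and show that a path of margin $\lambda$ yields a signal of size $\lambda^2$, however many shortcuts it has. Second, behavior does not determine the circuit graph, so the gates learned so far may have the wrong inputs and much larger width than the true gates. We show that these gates still suffice to build small decision diagrams for the useful settings of a path.

Section 2 defines the model and the path weight. Section 3 proves two preliminary lemmas, and Section 4 develops margins. Section 5 states and proves the main result (Theorem 7 and Corollary 8). Section 6 gives lower bounds concerning $\theta$, the dependence on the path weight, and adaptivity.

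## 2. Model

The model is the Boolean case of that of Angluin et al. (2009a).

### 2.1 Probabilistic Circuits

A **circuit** $C$ has a set $W$ of $n$ wires and an output wire $z\in W$. An **assignment** is an element of $\{0,1\}^W$. Each wire $w$ has a set of at most $k$ **inputs** and a **gate function** $f_w:\{0,1\}^W\to[0,1]$ that depends only on those inputs. We call $k$ the fan-in bound.

The circuit graph has an edge $(v,w)$ whenever $v$ is an input of $w$, and is always assumed acyclic. A wire is not counted among its own ancestors or descendants. The **shortcut width** (Angluin et al., 2008) is the maximum, over wires $w$, of the number of ancestors of $w$ that are inputs of descendants of $w$. The circuit is **transitively reduced** if no edge can be bypassed by a longer directed path, in which case its shortcut width is zero.

### 2.2 Experiments and Behavior

An **experiment** is a map $e:W\to\{0,1,*\}$. It leaves $w$ **free** if $e(w)=*$ and **fixes** $w$ otherwise. Wires are evaluated in topological order. A fixed wire takes its prescribed value. A free wire $w$ takes the value 1 with the probability given by $f_w$, using fresh randomness. Let $C(e)$ be the probability that $z$ takes the value 1.

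We write $e|_{w=s}$ for $e$ with its entry at $w$ changed to $s$, and use the same notation for assignments. The **signal** of $w$ in $e$ is
$$\Delta_w(e)=C(e|_{w=1})-C(e|_{w=0}).$$
If $e$ fixes the inputs of $w$, then $f_w(e)$ is well defined and
$$C(e|_{w=*})=C(e|_{w=0})+f_w(e)\Delta_w(e).\tag{1}$$

### 2.3 The Learning Problem

A **value injection query** on $e$ returns an independent bit with mean $C(e)$. The learner knows $W$ and $z$, but not the graph or the gates. With probability at least $1-\delta$, it must output a circuit $C'$ that is **$\varepsilon$-behaviorally equivalent** to $C$, meaning that $|C(e)-C'(e)|\le\varepsilon$ for every experiment $e$.

### 2.4 Path Weight

From now on, a **path** is a directed path $p=(w_0,\dots,w_m)$ with $w_m=z$ and $m\ge0$. A wire outside $p$ **spans** the edge $(w_{i-1},w_i)$ if it is an input of one of $w_0,\dots,w_{i-1}$ and also of one of $w_i,\dots,w_m$. The **width** $b(p)$ is the largest number of wires spanning one edge of $p$, and is zero if $m=0$. It is at most $km$, and at most the shortcut width of $C$.

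Let $\partial_v f(x)=f(x|_{v=1})-f(x|_{v=0})$. Define
$$\alpha(v,w)=\max_x|\partial_vf_w(x)|,\qquad \alpha(p)=\prod_{i=1}^m\alpha(w_{i-1},w_i).$$
The sensitivities $\alpha(v,w)$ are directed analogues of the coefficients of Dobrushin (1968). For $\theta\in[0,1]$, the **path weight** is
$$Z_\theta(C)=\sum_p2^{(1-\theta)b(p)}\alpha(p)^\theta,$$
with the convention $0^0=1$. The path $(z)$ contributes 1. In a transitively reduced circuit, $Z_0(C)$ is the number of paths.

### 2.5 Example: Nested Shortcuts

Take a chain $w_0,\dots,w_{2m+1}=z$, so that $n=2m+2$, and add the edges $(w_i,w_{2m+1-i})$ for $0\le i<m$. The depth is $n-1$ and the shortcut width is at least $m$. The attenuation bound $\kappa$ of Angluin et al. (2009a) is at least $2^m$ for $w_0$ when all wires are free.

However, at most $m+1$ paths start at each wire. A wire spanning an edge of a path must be the chain predecessor of the path's first wire, so every path has width at most 1. Hence $Z_0(C)\le n^2$ for every choice of gates.

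## 3. Preliminary Results

A gate need only be accurate where its wire has a noticeable signal. The following is a form of the hybrid argument of Angluin et al. (2009a, Lemma 13).

**Lemma 1** *Let $C'$ be a circuit on $W$ with output $z$ and gate functions $g_w$. Suppose that*
$$|f_w(e)-g_w(e)|\cdot|\Delta_w(e)|\le\varepsilon/n$$
*for every $w$ and every $e$ that fixes the inputs of $w$ in both circuits, where $\Delta_w$ refers to $C$. Then $C'$ is $\varepsilon$-behaviorally equivalent to $C$.*

**Proof** We show by induction that $|C(e)-C'(e)|\le r\varepsilon/n$ when $e$ has $r$ free wires. This is clear for $r=0$. Otherwise choose a free wire $w$ whose inputs in $C'$ are fixed, and put $g=g_w(e)$.

Draw the values of the ancestors of $w$ in $C$ under $e$, and fix them to obtain a random experiment $e'$. These wires can be evaluated before all others, so $C(e|_{w=s})=\mathbb E\,C(e'|_{w=s})$ for each $s\in\{0,1,*\}$. By (1),
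$$\bigl|C(e)-(1-g)C(e|_{w=0})-gC(e|_{w=1})\bigr|
=\bigl|\mathbb E\,[(f_w(e')-g)\Delta_w(e')]\bigr|\le\varepsilon/n.$$
Since $C'(e)=(1-g)C'(e|_{w=0})+gC'(e|_{w=1})$, the inductive hypothesis completes the proof. ■

We also use layered ordered decision diagrams (Bryant, 1986). A **diagram** reads a list of distinct wires in order. It has one layer of nodes for each listed wire, followed by a final layer whose nodes carry values. There is one start node, and each nonfinal node has a 0-arc and a 1-arc into the next layer.

A diagram can be minimized in polynomial time by deleting unreachable nodes and merging equivalent nodes, working from the last layer backward. The nodes of a layer then correspond to the distinct restrictions of the function obtained by fixing the earlier wires. The function is independent of a listed wire exactly when the two arcs of every node in that layer have the same endpoint. Such a layer can be removed.

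It is well known that small width gives small diagrams (Berman, 1991). We need a version in which the description of small width is hidden from the algorithm.

**Lemma 2** *Let $\ell_1,\dots,\ell_m$ map assignments to $\{0,1,2,\dots\}\cup\{\infty\}$. Suppose that $\ell_t$ depends only on $N_t\subseteq W$, and that for all $t$,*
$$|(N_1\cup\dots\cup N_t)\cap(N_{t+1}\cup\dots\cup N_m)|\le b.$$
*For an integer $L\ge0$, put $S_t=\min(L+1,\ell_1+\dots+\ell_t)$, with $S_0=0$. Suppose we are given only $L$ and tables for functions $\hat\ell_t$, each of at most $k$ wires, such that $\hat\ell_t(x)=\ell_t(x)$ whenever $S_{t-1}(x)\le L$. Then a diagram for $S_m$ can be computed in time polynomial in $n,m,L,2^k$ and $2^b$.*

**Proof** The hypothesis gives $S_t=\min(L+1,S_{t-1}+\hat\ell_t)$ everywhere. Let $Y_t$ be the set of wires on which at least one of $S_0,\dots,S_t$ actually depends. Then $Y_t\subseteq N_1\cup\dots\cup N_t$. Also, $Y_t\setminus Y_{t-1}$ consists of arguments of $\hat\ell_t$, so it has at most $k$ elements.

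We maintain a minimal diagram for $S_t$ whose list consists of $Y_1$, then $Y_2\setminus Y_1$, and so on up to $Y_t\setminus Y_{t-1}$. To pass from $t-1$ to $t$, append the arguments of $\hat\ell_t$ that are not yet listed. Let each node also remember the values of the arguments of $\hat\ell_t$ read so far. This multiplies the largest layer size by at most $2^k$ and allows the final nodes to be labeled with $S_t$. Minimize, and remove the newly appended wires on which $S_t$ does not depend. The remaining list is exactly $Y_t$.

It remains to bound the layers. An initial segment of the list has the form $Y_j\cup E$ with $j\le t$ and $|E|\le k$. We have
$$S_t=\min(L+1,S_j+\ell_{j+1}+\dots+\ell_t).$$
The restriction of $S_t$ obtained by fixing $Y_j\cup E$ is therefore determined by the value of $S_j$, the values on $Y_j\cap(N_{j+1}\cup\dots\cup N_t)$, and the values on $E$. Each layer of the minimal diagram thus has at most $(L+2)2^{b+k}$ nodes. ■

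## 4. Paths with a Margin

The **slope** of a path $p=(w_0,\dots,w_m)$ at an assignment $x$ is
$$\sigma(p,x)=\prod_{i=1}^m|\partial_{w_{i-1}}f_{w_i}(x)|\le\alpha(p).$$
When there are shortcuts, the slope depends on the values of the path wires themselves. We now define a quantity that does not.

Let $q=(w_0,\dots,w_m)$ be any sequence of distinct wires ending at $z$, not necessarily a path. Let $[q,x]$ be the set of assignments that agree with $x$ outside $q$. For a real function $g$, a wire $v$ on $q$ and $y\in\{0,1\}$, let $I_y$ be the smallest interval containing
$$\{g(x'):x'\in[q,x],\ x'(v)=y\}.$$
Let $\operatorname{gap}(g,v;q,x)$ be the distance between $I_0$ and $I_1$, which is zero if they meet. The **margin** of $q$ at $x$ is
$$\lambda(q,x)=\prod_{i=1}^m\gamma_i(q,x),\qquad\text{where}\quad \gamma_i(q,x)=\operatorname{gap}(f_{w_i},w_{i-1};q,x).$$
Since $\gamma_i(q,x)\le\alpha(w_{i-1},w_i)$, a sequence with positive margin is a path, and its margin is at most $\alpha(q)$.

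### 4.1 A Large Signal Gives a Large Margin

Call $(p,x)$ **admissible** for $(e,w)$ if $p$ is a path starting at $w$, its other wires are free in $e$, and $x$ agrees with $e$ on all fixed wires other than $w$. The next proof uses the same kind of recursion as Lemma 10 of Angluin et al. (2009a).

**Lemma 3** *For every experiment $e$ and wire $w$,*
$$|\Delta_w(e)|\le\sum_p\max_x\sigma(p,x),$$
*where the sum and the maxima are restricted to admissible pairs.*

**Proof** If $w=z$, both sides are 1. Otherwise we use induction on the number of free wires other than $w$. If there are none, then $z$ is fixed and the signal is zero.

Let $u$ be the first free wire other than $w$ in a topological order. Each input of $u$ is fixed or equals $w$. Put $a_y=f_u(e|_{w=y})$. Expanding over the value of $u$ gives
$$\Delta_w(e)=(a_1-a_0)\Delta_u(e|_{w=0})+a_1\Delta_w(e|_{u=1})+(1-a_1)\Delta_w(e|_{u=0}).$$
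The inductive hypothesis applies to all three signals on the right. The last two terms form a convex combination, whose absolute value is at most the contribution of the paths that avoid $u$.

The first term vanishes unless $(w,u)$ is an edge. In that case, let $(p',x)$ be admissible for $(e|_{w=0},u)$. Prepending $w$ gives a pair admissible for $(e,w)$ with slope $|a_1-a_0|\sigma(p',x)$. The first term is therefore bounded by the contribution of the paths beginning with $(w,u)$. ■

A **subpath** of $p$ is a path with the same first wire that uses only wires of $p$. Its **jumps** are those of its edges that are not edges of $p$.

**Lemma 4** *Fix a path $p$ and an assignment $x$. For a subpath $q$, let $s(q)$ be its number of jumps and let $\lambda^*(q)=\max_{x'\in[p,x]}\lambda(q,x')$. Then*
$$\sigma(p,x)\le\sum_q2^{(k-1)s(q)}\lambda^*(q).$$

**Proof** Write $p=(w_0,\dots,w_m)$ and hold the wires outside $p$ at their values in $x$. By acyclicity, $f_{w_i}$ is then a function of $w_0,\dots,w_{i-1}$.

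Consider an edge $(w_j,w_i)$ and a setting of $w_{j+1},\dots,w_{i-1}$. As $w_0,\dots,w_{j-1}$ vary, the values of $f_{w_i}$ span one interval when $w_j=0$ and another when $w_j=1$. Let $g(j,i)$ be the distance between these intervals, maximized over the setting.

Let $j_1<\dots<j_r=i-1$ index the inputs of $w_i$ on $p$. Let $o_t$ be the largest change in $f_{w_i}$ obtainable, from any setting of these inputs, by changing only the first $t$ of them. Then $o_0=0$. Splitting on the value of $w_{j_t}$ gives two intervals of length at most $o_{t-1}$ at distance at most $g(j_t,i)$. Hence $o_t\le2o_{t-1}+g(j_t,i)$, and so
$$|\partial_{w_{i-1}}f_{w_i}(x)|\le o_r\le g(i-1,i)+2^{k-1}\sum_{t<r}g(j_t,i).$$

Let $A_i$ be the product of the first $i$ factors of $\sigma(p,x)$. The sequence $A_i$ is nonincreasing, so
$$A_i\le A_{i-1}\,g(i-1,i)+2^{k-1}\sum_{t<r}A_{j_t}\,g(j_t,i).$$
Unrolling this recurrence down to $A_0=1$ yields
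$$\sigma(p,x)\le\sum_q2^{(k-1)s(q)}\prod_{(w_j,w_i)\in q}g(j,i).$$

Different edges of a subpath $q$ skip disjoint sets of wires. One assignment $x'\in[p,x]$ can therefore realize the maximizing settings for all edges of $q$. In $\lambda(q,x')$ only the wires of $q$ vary, which can only shrink the intervals. Thus the product for $q$ is at most $\lambda(q,x')$. ■

**Lemma 5** *For every $k\ge1$ and $\theta\in[0,1)$ there is an integer $c\ge1$ with the following property. If $\sum_p\alpha(p)^\theta\le B$ and $|\Delta_w(e)|\ge\beta>0$, then some pair admissible for $(e,w)$ has margin at least $(\beta/B)^c$. For $\theta=0$ one may take $c=k+1$.*

**Proof** Choose an admissible pair $(p,x)$ of greatest slope $\sigma$. Every admissible pair $(p',x')$ has slope at most $\sigma^{1-\theta}\alpha(p')^\theta$. Lemma 3 therefore gives
$$\beta\le\sigma^{1-\theta}B.\tag{2}$$
Every pair $(q,x')$ with $q$ a subpath of $p$ and $x'\in[p,x]$ is also admissible. Let $\lambda$ be the greatest margin of such a pair.

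Suppose that $q$ has $s$ jumps, with sensitivities $\alpha_1,\dots,\alpha_s$. For each subset $J$ of these jumps, there is a path that takes the jumps in $J$ and otherwise follows $p$. These $2^s$ paths are distinct. If $\theta=0$, it follows that $2^s\le B$. Lemma 4 then gives $\sigma\le B^k\lambda$, and (2) gives $\lambda\ge\beta/B^{k+1}\ge(\beta/B)^{k+1}$.

For general $\theta$, the path for $J$ has $\alpha$-value at least $\sigma\prod_{j\in J}\alpha_j$. Since $u^\theta\ge u$ on $[0,1]$, summing over $J$ gives
$$\prod_{j=1}^s(1+\alpha_j)\le B/\sigma.$$
Put $t=(1-\theta)/2$, and choose a constant $a\ge0$ such that $2^{k-1}u^t\le(1+u)^a$ for all $u\in[0,1]$. Such a constant exists because the left side is bounded, and is at most 1 when $u\le2^{-(k-1)/t}$. Using $\lambda^*(q)\le\prod_j\alpha_j$, we obtain
$$2^{(k-1)s}\lambda^*(q)^t\le\prod_j(1+\alpha_j)^a\le(B/\sigma)^a.$$
Since $2t+\theta=1$, Lemma 4 now gives
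$$\sigma\le(B/\sigma)^a\lambda^t\sum_q\alpha(q)^\theta\le(B/\sigma)^a\lambda^tB.$$
Thus $\lambda\ge(\sigma/B)^{(a+1)/t}$. By (2) and $\beta\le1\le B$, we have $\sigma/B\ge(\beta/B)^{1/t}$. We may take $c=\lceil(a+1)/t^2\rceil$. ■

### 4.2 A Large Margin Gives a Large Signal

Let $p=(w_0,\dots,w_m)$ have positive margin at $x$. We define two assignments $x^0,x^1\in[p,x]$, the **traces**, which differ on every wire of $p$. Start with $x^y(w_0)=y$. Once the values on $w_0,\dots,w_{i-1}$ have been chosen, $f_{w_i}(x^0)$ and $f_{w_i}(x^1)$ are determined, and they differ by at least $\gamma_i(p,x)>0$. Give $w_i$ the value 1 in the trace with the larger gate value, and 0 in the other.

**Lemma 6** *Let $\mu,\eta\in(0,1]$, and suppose we are given $p$, $x$ and their traces, with $\lambda(p,x)\ge\mu$. Then $f_{w_0}(x)$ can be computed to within $\eta$ from at most $6n$ adaptively chosen estimates of values $C(e)$, provided each is accurate to within $\xi=\eta\mu^2/(16n)$.*

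**Proof** For $s\in\{0,1,*\}^{m-i}$, let $e^y(i,s)$ be the experiment that treats $w_{i+1},\dots,w_m$ according to $s$ and fixes every other wire as in $x^y$. Put
$$H_i(s)=C(e^1(i,s))-C(e^0(i,s)).$$
The traces differ at $z$, so $|H_m|=1$ on the empty string. At the other end, $H_0(s)$ is a signal of $w_0$.

Fix $i\ge1$ and $s$. Let $a_y=f_{w_i}(x^y)$ and $G(y,y')=C(e^y(i,s)|_{w_i=y'})$. Then
$$\begin{aligned}
H_{i-1}(y's)&=G(1,y')-G(0,y')\qquad\text{for }y'\in\{0,1\},\\
H_{i-1}(*s)&=a_1G(1,1)+(1-a_1)G(1,0)-a_0G(0,1)-(1-a_0)G(0,0).
\end{aligned}$$
By the definition of the traces, $H_i(s)$ is $G(1,1)-G(0,0)$ if $a_1>a_0$, and is $G(1,0)-G(0,1)$ otherwise. With $d=|a_1-a_0|$, both cases give
$$d\,H_i(s)=H_{i-1}(*s)-\min(a_0,a_1)\,H_{i-1}(1s)-(1-\max(a_0,a_1))\,H_{i-1}(0s).$$
The absolute values of the coefficients on the right sum to $2-d$. Since $d(2-d)\le1$,
$$\max_{r\in\{0,1,*\}}|H_{i-1}(rs)|\ \ge\ \frac d{2-d}\,|H_i(s)|\ \ge\ \gamma_i(p,x)^2\,|H_i(s)|.$$

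Build $s$ from right to left. At each step, estimate the three candidates and keep the one of greatest estimated absolute value. This uses six estimates and loses at most $4\xi$ relative to the best choice. We end with an experiment $e$ that agrees with $x$ outside $p$ and satisfies
$$|\Delta_{w_0}(e)|\ge\mu^2-4n\xi\ge3\mu^2/4.$$

The inputs of $w_0$ lie outside $p$, so (1) gives
$$f_{w_0}(x)=\frac{C(e|_{w_0=*})-C(e|_{w_0=0})}{\Delta_{w_0}(e)}.$$
Three more estimates give the numerator and the denominator to within $2\xi$ each. The estimated denominator has absolute value at least $\mu^2/2$. As $f_{w_0}(x)\in[0,1]$, the error in the quotient is at most $4\xi/(\mu^2/2)\le\eta$. ■

## 5. Learning Circuits of Bounded Path Weight

**Theorem 7** *Fix $k\ge1$ and $\theta\in[0,1)$. There is an algorithm with the following guarantee for every acyclic Boolean probabilistic circuit $C$ with $n$ wires and fan-in at most $k$. Given $\varepsilon,\delta\in(0,1)$, an integer $B\ge Z_\theta(C)$, and value injection queries to $C$, it outputs with probability at least $1-\delta$ an $\varepsilon$-behaviorally equivalent acyclic circuit of fan-in at most $k$. Its running time is polynomial in $n$, $B$, $1/\varepsilon$ and $\log(1/\delta)$. For $\theta=0$ the polynomial has degree $O(k)$.*

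**Corollary 8** *For constant fan-in, each of the following classes of Boolean probabilistic circuits is learnable in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

1. *Circuits of depth $O(\log n)$.*
2. *Circuits of any depth with $n^{O(1)}$ paths, each of width $O(\log n)$. This includes the circuits with $n^{O(1)}$ paths that are transitively reduced or have shortcut width $O(\log n)$.*
3. *Circuits with any acyclic graph in which $\sum_v\alpha(v,w)\le a$ for every wire $w$, where $a<1$ is a constant.*

**Proof** Depth $d$ gives $Z_0(C)\le(d+1)(k2^k)^d$, which proves part 1. Part 2 follows from the definition of $Z_0$. For part 3, concavity gives, for $0<\theta<1$,
$$\sum_{v\text{ an input of }w}2^{(1-\theta)k}\alpha(v,w)^\theta\le(k2^k)^{1-\theta}a^\theta.$$
This is at most 1 for a constant $\theta$ close enough to 1. A path with $m$ edges has width at most $km$, so the paths of each length contribute at most 1 in total. Hence $Z_\theta(C)\le n$. ■

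We now prove Theorem 7. The algorithm finds all paths of large margin, learns the first gate of each such path on the assignments where the margin is large, and assembles a circuit from this information. We may assume that $1/\varepsilon$ is an integer. With $c$ as in Lemma 5, put
$$\tau=\Bigl(\frac{\varepsilon}{nB}\Bigr)^c,\qquad \mu=\frac{\tau}{16},\qquad \rho=\frac{\tau}{16n},\qquad K=n2^k+1,\qquad \eta=\frac{\rho}{5K}.$$

### 5.1 Rounding the Gates

Lemma 2 requires exact agreement between functions, whereas queries give only estimates. We obtain exact values by rounding to a shifted grid, a device used by Saks and Zhou (1999) and, in learning, by Impagliazzo et al. (2022).

The algorithm makes up to $K$ separate **passes**. Pass $j$, for $0\le j<K$, uses the grid $\rho(\mathbb Z+j/K)$. To round a number, take the largest grid point not exceeding it, and replace the result by 0 if it is negative. Rounding is monotone. Let $\tilde f_w$ be the rounded gate function. It takes values in $[0,1]$, depends only on the inputs of $w$, and satisfies $f_w-\rho\le\tilde f_w\le f_w$.

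A pass is **abandoned** if an estimate of a gate value falls within $\eta$ of the grid. If an estimate is $\eta$-accurate and does not cause abandonment, then no grid point separates it from the true value, so the two round to the same number.

The gates of $C$ take at most $K-1$ values in total. Different grids are at distance at least $5\eta$, so each value is within $2\eta$ of at most one grid. Some grid is therefore more than $2\eta$ from all the gate values. With $\eta$-accurate estimates, the pass using that grid is not abandoned.

### 5.2 The Region of a Path

Fix a pass. For $\gamma\in(0,1]$, let $\operatorname{cost}(\gamma)$ be the least integer $\ell\ge0$ with $\gamma\ge(1+1/n)^{-\ell}$, and let $\operatorname{cost}(0)=\infty$. Let $L$ be the largest integer with $(1+1/n)^L\le8/\tau$, so that $L=O(n\log(8/\tau))$. In computations, costs above $L$ are stored as $L+1$.

For a sequence $q=(w_0,\dots,w_m)$ of distinct wires ending at $z$, define
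$$\ell_i(q,x)=\operatorname{cost}\bigl(\operatorname{gap}(\tilde f_{w_i},w_{i-1};q,x)\bigr),\qquad
R_q=\Bigl\{x:\sum_{i=1}^m\ell_i(q,x)\le L\Bigr\}.$$
We call $R_q$ the **region** of $q$, and call $q$ **active** if its region is nonempty. Write $q_i$ for the suffix $(w_i,\dots,w_m)$.

**Lemma 9** *Regions have the following properties.*

1. *If $\lambda(q,x)\ge\tau$ then $x\in R_q$. If $x\in R_q$ then $\lambda(q,x)\ge\mu$.*
2. *If $\sum_{j>i}\ell_j(q,x)\le L$ then $[q,x]\subseteq R_{q_i}$. In particular, suffixes of active sequences are active.*
3. *Every active sequence $q$ is a path of $C$ with $2^{b(q)}\le(B/\mu)^{1/(1-\theta)}$. There are at most $B/\mu$ active sequences.*

**Proof** Let $\gamma_i$ and $\tilde\gamma_i$ be the gaps for the true and the rounded gates. They differ by at most $\rho$.

If $\prod\gamma_i\ge\tau$, then each $\gamma_i\ge\tau$, so $\tilde\gamma_i\ge(1-1/(16n))\gamma_i$ and $\prod\tilde\gamma_i\ge\tau/2$. Consequently
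$$(1+1/n)^{\sum_i\ell_i}\le(1+1/n)^n\cdot2/\tau\le8/\tau,$$
and $x\in R_q$. Conversely, $x\in R_q$ implies $\prod\tilde\gamma_i\ge\tau/8$. Each $\tilde\gamma_i$ is then at least $\tau/8$, so $\gamma_i\ge(1-1/(2n))\tilde\gamma_i$ and $\prod\gamma_i\ge\tau/16$. This proves part 1.

If $x'\in[q,x]$, then $[q_i,x']\subseteq[q,x]$. Passing to the smaller set cannot decrease a gap or increase a cost. This proves part 2.

By part 1, an active sequence is a path with $\alpha(q)\ge\mu$. It contributes at least $2^{(1-\theta)b(q)}\mu$ to $Z_\theta(C)\le B$, which proves part 3. ■

A **proxy** for an active path $q$ starting at $w$ is a function $h_q$ of at most $k$ wires that agrees with $\tilde f_w$ on $R_q$. Its arguments need not be inputs of $w$.

### 5.3 Finding the Active Paths

Each pass keeps a queue of sequences, initially containing only $(z)$. When $q=(w_0,\dots,w_m)$ leaves the queue, proxies for $q_1,\dots,q_m$ are already available. The algorithm then performs the following steps.

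1. **Compute the region.** For $1\le i\le m$, tabulate
$$\hat\ell_i(x)=\operatorname{cost}\bigl(\operatorname{gap}(h_{q_i},w_{i-1};q,x)\bigr),$$
which is a function of at most $k$ wires. Apply Lemma 2 in the order $\hat\ell_m,\dots,\hat\ell_1$. As shown in Section 5.6, the resulting diagram has value at most $L$ exactly on $R_q$. If this set is empty, discard $q$.

2. **Choose a sample.** For every partial assignment to at most $2k$ wires that extends to a point of $R_q$, find one such point by graph search in the diagram. Let $X_q$ be the set of chosen points.

3. **Label the sample.** For each $x\in X_q$, compute the traces using $h_{q_i}$ in place of $f_{w_i}$, with undetermined path wires temporarily set to 0. Estimate $f_{w_0}(x)$ by Lemma 6. Unless the pass is abandoned, label $x$ with the rounded estimate.

4. **Fit a proxy.** Find by exhaustive search a set of at most $k$ wires whose values determine the labels on $X_q$. Let $h_q$ be the corresponding table, with 0 in its unused entries.

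5. **Extend.** For each wire $v$ outside $q$, add $(v,w_0,\dots,w_m)$ to the queue.

### 5.4 Building the Circuit $C'$

The algorithm uses the first pass that empties its queue without being abandoned. Call a gate with at most $k$ inputs **acceptable** for $w$ if it agrees with the labels on $X_q$ for every active path $q$ starting at $w$. For a given set of inputs, finding an acceptable gate amounts to filling in a table without conflicts.

We assemble $C'$ as in Circuit Builder (Angluin et al., 2009b). While some wire has no gate, find such a wire together with an acceptable gate whose inputs have all received gates already. Assign that gate to the wire.

### 5.5 An Illustration

Let $z=u\wedge[s=t]$ and $u=v\wedge s$, where $v,s,t$ have no inputs, and ignore rounding. The region of $(u,z)$ consists of the assignments with $s=t$. Both $v\wedge s$ and $v\wedge t$ are proxies for this path, and no experiment can tell which is the true gate.

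Suppose that the algorithm chooses $v\wedge t$. It still discards the false path $(t,u,z)$. Once $t$ belongs to the sequence, both of its values are considered, and the gap at $z$ becomes zero. The true path $(s,u,z)$ is discarded for the same reason. This does no harm, since $s$ can be observed through $(s,z)$. For $(v,u,z)$, either proxy gives the correct region $s=t=1$.

### 5.6 Correctness

Assume that every estimate of a value $C(e)$ is accurate to within $\xi=\eta\mu^2/(16n)$. We show by induction on the order of processing that, until a pass is abandoned, its regions, labels and proxies are correct.

Consider step 1 for a sequence $q$. If $\sum_{j>i}\ell_j(q,x)\le L$, then Lemma 9 gives $[q,x]\subseteq R_{q_i}$. Hence $h_{q_i}=\tilde f_{w_i}$ on $[q,x]$, and $\hat\ell_i(x)=\ell_i(q,x)$. This is the agreement required by Lemma 2, so the diagram describes $R_q$.

In step 3 we have $x\in R_q$, so $h_{q_i}=\tilde f_{w_i}$ on $[q,x]$ for all $i\ge1$. The rounded gaps are positive, so each comparison made in computing the traces is strict. Rounding is monotone, so the true gate values compare in the same way, and the traces are correct. Since $\lambda(q,x)\ge\mu$, Lemma 6 gives an $\eta$-accurate estimate. By Section 5.1, the label is exactly $\tilde f_{w_0}(x)$.

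Step 4 succeeds because the true inputs of $w_0$ determine the labels. Moreover, *two functions, each of at most $k$ wires, that agree on $X_q$ agree on all of $R_q$*. Indeed, every point of $R_q$ matches some point of $X_q$ on the arguments of both functions. Thus $h_q$ is a proxy, and the induction is complete.

By Section 5.1, some pass is not abandoned. That pass finds every active path, because suffixes of active paths are active. The true rounded gate $\tilde f_w$ is acceptable for each $w$. The construction of $C'$ can therefore always continue, for instance with the first unassigned wire in a topological order of $C$. The result is acyclic and has fan-in at most $k$.

Finally, we verify the hypothesis of Lemma 1. Let $g_w$ be the gate assigned to $w$, and let $e$ fix the inputs of $w$ in both circuits. If $|\Delta_w(e)|<\varepsilon/n$, there is nothing to prove. Otherwise Lemma 5 gives a pair $(q,x)$ admissible for $(e,w)$ with margin at least $\tau$, so $x\in R_q$. The functions $g_w$ and $\tilde f_w$ agree on $X_q$, and hence at $x$. Since $x$ agrees with $e$ on the inputs of both gates,
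$$|g_w(e)-f_w(e)|=|\tilde f_w(x)-f_w(x)|\le\rho\le\varepsilon/n.$$
By Lemma 1, $C'$ is $\varepsilon$-behaviorally equivalent to $C$.

### 5.7 Running Time

While the estimates are accurate, each pass finds at most $B/\mu$ active paths and processes at most $1+nB/\mu$ sequences.

Consider a processed sequence $q$ with $m\ge1$. The function $\ell_i(q,\cdot)$ depends only on the set $N_i$ of inputs of $w_i$ outside $q$. A wire in both $N_1\cup\dots\cup N_{i-1}$ and $N_i\cup\dots\cup N_m$ spans the edge $(w_{i-1},w_i)$ of the active path $q_1$. Lemma 2 therefore applies with $b=b(q_1)$, even if $q$ is not a path. By Lemma 9, $2^b\le(B/\mu)^{1/(1-\theta)}$, so step 1 takes polynomial time.

Each sample has at most $(2n+1)^{2k}$ points, and each search for a proxy or a gate tries $n^{O(k)}$ sets of wires. All numbers involved are rationals of polynomial length. The total number of estimates is at most
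$$T=K\cdot(B/\mu)\cdot(2n+1)^{2k}\cdot6n.$$
Use $\lceil\xi^{-2}\ln(2T/\delta)\rceil$ fresh queries for each estimate. By Hoeffding's inequality, each is inaccurate with probability at most $\delta/T$, conditional on the preceding history. With probability at least $1-\delta$, all of them are accurate. To cover the remaining event, the algorithm stops with an arbitrary output if a step cannot be carried out or the time bound is exceeded.

All these bounds are polynomial in $n$, $B$, $1/\varepsilon$ and $\log(1/\delta)$. When $\theta=0$ we have $c=k+1$, and the degree is $O(k)$. This proves Theorem 7. ■

## 6. Lower Bounds

We first consider the dependence on $B$ and $\theta$. The reduction hides a bit behind a formula, as in the hardness proofs of Angluin et al. (2009a,b).

**Theorem 10** *Let $\theta\in[0,1]$ and $a>0$. Suppose that circuits of fan-in at most 4 with $Z_\theta(C)\le B$ can be learned with $\varepsilon=\delta=1/4$ in time $n^{O(1)}B^a$. Then satisfiability of 3-CNF formulas with $N$ variables and $M$ clauses can be decided, with one-sided error, in time $(N+M)^{O(1)}2^{a(1-\theta)N}$.*

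**Proof** Given a formula, define circuits $C_0$ and $C_1$ as follows. Each variable has a wire whose gate is the constant 0. There is also a chain $u_0,\dots,u_M=z$. In $C_y$, the gate of $u_0$ is the constant $y$. For $j\ge1$, the gate of $u_j$ is the conjunction of $u_{j-1}$ and the $j$th clause. There are at most $4M+1$ paths, and only variable wires can span an edge. We may therefore take $B=(4M+1)2^{\lceil(1-\theta)N\rceil}$.

Every experiment determines values for the variables. If these falsify clause $j$, then $u_j$ is either fixed or equal to 0, and the two circuits give the same answer. If the formula is satisfiable, the circuits differ by 1 on some experiment, so no hypothesis is $1/4$-behaviorally equivalent to both.

Run the learner on $C_0$ for its allotted time, and accept if some query determines a satisfying assignment. An unsatisfiable formula is never accepted. For a satisfiable formula, compare this run with a run on $C_1$ that uses the same random bits. With probability at least $1/2$ both succeed, and they then have different outputs. The first query on which their answers differ is made in both runs and determines a satisfying assignment. ■

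Thus Theorem 7 cannot be extended to $\theta=1$ unless $\mathbf{NP}=\mathbf{RP}$. For $\theta<1$, the randomized form of the exponential time hypothesis (Impagliazzo and Paturi, 2001) forces $a=\Omega(1/(1-\theta))$. Under that hypothesis, the dependence on $B$ cannot be reduced to $B^{o(1)}$, and its exponent must grow as $\theta$ approaches 1.

The algorithm of Angluin et al. (2009a) is nonadaptive. A standard combination lock shows that no algorithm for our larger class can keep this property.

**Theorem 11** *Let $n=2m+1$. A nonadaptive algorithm that learns all $n$-wire transitively reduced circuits of fan-in at most 2 with $Z_0(C)\le n$, for $\varepsilon=\delta=1/4$, makes at least $2^{m-2}$ queries.*

**Proof** Choose $r\in\{0,1\}^m$ and $y\in\{0,1\}$ uniformly. Let $v_1,\dots,v_m$ have the constant gate 0, let $u_0$ have the constant gate $y$, and let $u_i=u_{i-1}\wedge[v_i=r_i]$, with output $u_m$. The graph is a tree, so $Z_0(C)=n$.

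An answer can depend on $y$ only if the experiment gives $(v_1,\dots,v_m)$ the value $r$. Among $Q$ queries chosen in advance, this happens with probability at most $Q2^{-m}$. For fixed $r$, no hypothesis is accurate for both values of $y$. The success probability is therefore at most $1/2+Q2^{-m}$, which forces $Q\ge2^{m-2}$. ■

## 7. Discussion and Open Problems

Theorem 7 enlarges the class of probabilistic circuits learnable in polynomial time, but we have not optimized the polynomial. For circuits of logarithmic depth, the algorithm of Angluin et al. (2009a) has a better dependence on the fan-in in its exponent. Our theorem also does not contain the Distinguishing Paths result, since a deterministic transitively reduced circuit may have exponentially many paths with $\alpha(p)=1$. A natural parameter covering both results would be of interest.

Width is used only to bound the running time of Lemma 2, where it is measured in the order of the path. When the gates are known, the corresponding optimization remains efficient if the hypergraph formed by their outside inputs has logarithmic treewidth. We do not know whether this weaker condition suffices when only proxies are available.
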